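# DICE: The Worst-Case Coin Complexity of Private Histograms under the Symmetric Shuffle Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The dummy-point protocols (DUMP) of Li et al. are easy to implement because each user draws only a fixed amount of uniform randomness. We determine how small this amount can be.

Consider one-round $(\epsilon,\delta)$-private shuffle protocols for $k$-bin histograms, with $\epsilon\le1$ and $0<\delta<1/n$. All $n$ users run the same randomizer, toss at most $b$ fair coins, and send on average at most $\rho$ messages beyond their first. Let the target mean squared error $\sigma^2$ per count lie between $C\ln(1/\delta)/\epsilon^2$ and $n/(Ck)$, for a large constant $C$, and put $D=n/(k\sigma^2)$. For $0<\rho\le D$, we prove that the least possible $b$ is
$$\log_2k+\log_2\frac{\ln(1+\rho D)}{\ln(1+\rho)}\pm O(1).$$
The lower bound allows arbitrary messages and estimators. For constant $\rho$ the optimum is $\log_2k+\log_2\ln D\pm O(1)$, whereas DUMP needs about $\log_2k+\log_2D$ coins.

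When $\rho\le1$ and $n\ge Ck\ln^7(1/\delta)/(\rho\epsilon^2)$, we also reach the central-model error $O(1/\epsilon^2)$. This takes at most four messages and $\log_2(k/\rho)+\log_2\ln(n/k)+\log_2\ln\ln\ln(1/\delta)+O(1)$ coins per user. Finally, for fixed $b$ with $2^b\ge k$, the optimal number of messages for error $\sigma^2$ is $\Theta_b\big(D^{(k-1)/(2^{b+1}-2)}\big)$.

## 1 Introduction

In the central model of differential privacy, a trusted analyst releases each count of a histogram with squared error $O(1/\epsilon^2)$. In the local model nobody is trusted, and the squared error grows linearly with the number $n$ of users. The shuffle model [2, 3] anonymizes the messages before the analyst sees them. It allows nearly central error with barely more than one message per user [5, 6, 7].

In this model the users' devices sample the noise, and both floating-point arithmetic and variable running time can break a privacy guarantee [14, 15]. Li et al. [1] made simple sampling a design goal. In their pureDUMP protocol, a user sends the true value together with uniformly random dummy points. Its squared error is a factor $\ln(1/\delta)$ above that of the correlated-noise protocol [5], but it avoids negative binomial sampling.

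The randomness that DUMP needs still grows with $n$. For squared error $\sigma^2$, each particular dummy must have probability $O(\sigma^2/n)$, and such an event takes about $\log_2(n/\sigma^2)$ fair coins. This seems unavoidable, since an event of probability $p$ at every user produces a count of variance about $np$. We show that it can be avoided, and we find the price in communication.

**Our Contributions.** Throughout, $\epsilon\le1$ and $0<\delta<1/n$ unless stated otherwise.

*DICE framework.* Each user sends the true value, rolls one fair die, and sends the bundle of dummy points written on the resulting face. Most bundles cancel in the estimator.

*Instantiations: chainDICE & wrapDICE.* For fixed $k$, fixed $\rho\le1$ and large enough $n$, chainDICE matches the order of DUMP's error with $\log_2\ln n+O(1)$ coins. This is exponentially fewer than DUMP when $\ln(1/\delta)/\epsilon^2\le n^{1-\Omega(1)}$. For $n\ge Ck\ln^7(1/\delta)/(\rho\epsilon^2)$, wrapDICE also removes the factor $\ln(1/\delta)$ from the error, although all of its noise is binomial.

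*Lower bounds & optimality.* In the range stated in the abstract, we determine the number of coins up to an additive constant (Theorem 6.5). The flexible variant of pureDUMP is optimal at its own overhead $\rho=\Theta(1/D)$. For a fixed die with at least $k$ faces, we determine the number of messages up to a constant factor (Corollary 6.6). For $k=2$, one, two and three coins require $\Theta(D^{1/2})$, $\Theta(D^{1/6})$ and $\Theta(D^{1/14})$ messages. With $\delta=0$, $\log_2D-O(1)$ coins are necessary regardless of communication (Proposition 6.7).

We count coins in the worst case, as a fixed-time sampler must. In expectation, any biased coin costs only two fair ones. Privacy is information-theoretic, and we have not optimized the constants.

## 2 Background

**Differential Privacy.** Write $X\approx_{\epsilon,\delta}Y$ if $\Pr[X\in T]\le e^\epsilon\Pr[Y\in T]+\delta$ for all sets $T$, and likewise with $X$ and $Y$ exchanged.

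**Definition 2.1.** A mechanism is $(\epsilon,\delta)$-DP if its outputs on any two datasets that differ in one entry are related by $\approx_{\epsilon,\delta}$.

This relation survives post-processing, and its parameters add over independent coordinates. If it holds conditionally on a common random variable, outside an event of probability $\delta'$, then it holds unconditionally with $\delta+\delta'$.

**Binomial Noise.** The following form of the binomial mechanism [11, 12] is proved in Appendix A.1.

**Lemma 2.2.** Let $K\sim\mathrm{Bin}(\nu,1/2)$, $s\in\mathbb Z$, $0<\epsilon'\le1$ and $0<\delta'\le1/2$. If $\nu\ge100s^2\ln(2/\delta')/\epsilon'^2$, then $K\approx_{\epsilon',\delta'}K+s$.

**Entropy.** We measure entropy in nats and use two facts.

- **(E1)** If $Y\in\mathbb Z^r$ has covariance $\Sigma$, then $H(Y)\le\frac12\ln\det\big(2\pi e(\Sigma+I/12)\big)$. To see this, add a uniform point of the unit cube and apply the Gaussian maximum-entropy bound.
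- **(E2)** If $\nu\sim\mathrm{Bin}(\ell,p)$ and $K\mid\nu\sim\mathrm{Bin}(\nu,1/2)$, then $H(K\mid\nu)\ge\frac12\ln((\ell+1)p)$. Indeed, every atom of $\mathrm{Bin}(\nu,1/2)$ has mass at most $(\nu+1)^{-1/2}$, and $\mathbb E[1/(\nu+1)]\le1/((\ell+1)p)$. Jensen's inequality gives the claim.

## 3 Histogram Estimation with Few Coins

### 3.1 Problem Statement

**System Setting.** Each of $n\ge2$ users holds a value $x_i\in[k]$, where $k\ge2$. All users run the same randomizer $R$. It rolls a fair die with $N$ faces and outputs a multiset of messages determined by the input and the roll. Using $b$ coins means $N=2^b$.

We identify a multiset with its vector of multiplicities, and write $|v|=\|v\|_1$. The analyst sees $V=\sum_iR(x_i)$ and outputs an estimate $\hat h$ of the vector $h$ of counts.

| Symbol | Meaning |
|---|---|
| $\mathrm{Err}$ | Maximum over datasets of $\frac1k\mathbb E\lVert\hat h-h\rVert_2^2$, or $n^2$ times the MSE of [1] |
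| $\rho$ | Overhead: a bound on $\mathbb E(\lvert R(x)\rvert-1)_+$ for all $x$ |
| $m\ge1$ | Worst-case bound on $\lvert R(x)\rvert$ |
| $L$, $\lambda$ | $L=\ln(1/\delta)$ and $\lambda=n/N$ |
| $\sigma^2$, $D$ | Target value of $\mathrm{Err}$, and $D=n/(k\sigma^2)$ |

The letter $C$ denotes a sufficiently large absolute constant, which may differ between statements.

**Threat Model.** The view $V$ must be $(\epsilon,\delta)$-DP. The shuffler and the users are honest. The common randomizer, which is the model of [1], matters here: if roles could be assigned, a few designated users could supply all the noise with one coin each.

### 3.2 Existing Related Protocols

Generalized randomized response (GRR) replaces the input by a uniform value with probability $\gamma<1$. By [4, Theorem 3.1], it is $(\epsilon,\delta)$-DP after shuffling if
$$(n-1)\gamma/k\ge\max\{14\ln(2/\delta)/\epsilon^2,\ 27/\epsilon\}.\tag{1}$$
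Flexible pureDUMP [1] and the small-domain protocol of Luo et al. [7] keep the input and add uniform dummies with small probability. Like the protocol of Balcer and Cheu [8], all of these use events of probability $O(\sigma^2/n)$.

The correlated-noise protocols [5, 6] sample distributions of unbounded support. Split-and-mix summation [9, 10] draws shares from a group of size at least $n$, which takes at least $\log_2n$ coins. One can instead scale up the input relative to binomial noise and send it in unary [12, 13]. For $k=2$ this works with a single coin, but takes about $\sqrt n/\sigma$ messages.

## 4 DICE Framework

### 4.1 Framework Overview

**User Side.** A protocol lists at most $N/2$ multisets, called *bundles*. The die has two faces $(c,0)$ and $(c,1)$ for each bundle $c$, and any remaining faces are blank. The user always sends the true value. On face $(c,1)$ the user also sends bundle $c$. The overhead is the total size of the bundles divided by $N$.

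**Shuffler.** The shuffler mixes individual messages, so bundles are not visible as units.

**Analyst.** The analyst gives each message a weight and computes weighted sums.

| Protocol | Coins, up to $O(1)$ | Overhead | $\mathrm{Err}$ |
|---|---|---|---|
| pureDUMP, one dummy [1] | $\log_2k$ | $1$ | $\Theta(n/k)$ |
| GRR [4] | $\log_2(kD)$ | $0$ | $\sigma^2$ |
| Flexible pureDUMP [1] | $\log_2(kD)$ | $\Theta(1/D)$ | $\sigma^2$ |
| Correlated noise [5, 6] | unbounded | $O(kL/(\epsilon n))$ | $O(1/\epsilon^2)$ |
| chainDICE | $\log_2\big(\frac k\rho\ln(1+\rho D)\big)$ | $\rho\in[1/D,1]$ | $\sigma^2$ |
| wrapDICE | $\log_2\big(\frac k\rho\ln\frac nk\,\ln\ln L\big)$ | $\rho\in[CkL^7/(n\epsilon^2),1]$ | $O(1/\epsilon^2)$ |

*Comparison of protocols, for $CL/\epsilon^2\le\sigma^2\le n/(Ck)$.*

### 4.2 Bundle Blanket

Let $K_c\sim\mathrm{Bin}(n,1/N)$ count the users who send bundle $c$. Let $\nu_c$ count those who roll $(c,0)$ or $(c,1)$. Given $\nu$, the $K_c$ are independent $\mathrm{Bin}(\nu_c,1/2)$ variables. By Chernoff bounds,
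$$\Pr\big[\nu_c\notin[\lambda,4\lambda]\big]\le2e^{-\lambda/4}.\tag{2}$$

Suppose that each true-value message is an integer combination of bundles. Then changing one input has the same effect on $V$ as replacing $K$ by $K+s$, for an integer vector $s$. It therefore suffices to hide this shift. Zero-weight bundles and this change of basis are due to Ghazi et al. [5, 6]. We use them to make $s$ large while the bundles stay small, so that fluctuations of size $\sqrt\lambda$ in $K$ barely affect the estimate.

## 5 Proposed Protocols

### 5.1 chainDICE: A Chain of Cancelling Bundles

**Design of Algorithms.** Fix $J\ge0$ and integers $B_1,\dots,B_J\in[2,B]$. Put $g_j=\prod_{i\le j}(-B_i)$, with $g_0=1$, and $g=|g_J|$. Each bin has its own messages $e_0,\dots,e_J$, where $e_0$ is the true value. Its bundles are
$$c_j=e_j+B_{j+1}e_{j+1}\quad(0\le j<J),\qquad c_J=e_J.$$
Telescoping gives
$$e_0=\sum_{j=0}^Jg_jc_j.\tag{3}$$
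The analyst estimates the bin's count by $\sum_jV(e_j)/g_j-\lambda/g_J$. The case $J=0$ is flexible pureDUMP with one dummy.

**Privacy Analysis.**

**Theorem 5.1.** If $\lambda/g^2\ge CL/\epsilon^2$, then chainDICE is $(\epsilon,\delta)$-DP.

*Proof.* By (3), changing one input shifts the count of $c_j$ by $g_j$ in one bin and by $-g_j$ in another. Since $\lambda\ge C4^JL$, (2) shows that these $2(J+1)$ bundles all have $\nu_c\ge\lambda$, except with probability $\delta/2$. Condition on such a $\nu$.

Bundle $c_{J-i}$ is shifted by at most $g2^{-i}$. Apply Lemma 2.2 to it with $\epsilon'=(3/4)^i\epsilon/8$ and $\delta'=2^{-i}\delta/8$. The requirement is
$$\lambda\ge6400\,g^2(4/9)^i\ln(2^{i+4}/\delta)/\epsilon^2,$$
which holds for all $i$ when $C$ is large. Over both bins, the parameters sum to at most $(\epsilon,\delta/2)$. ∎

**Accuracy Analysis.**

**Theorem 5.2.** chainDICE is unbiased and has $\mathrm{Err}\le\lambda/g^2$.

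*Proof.* For $j<J$, bundle $c_j$ has weight $1/g_j+B_{j+1}/g_{j+1}=0$. The error is therefore $(K_{c_J}-\lambda)/g_J$, and $K_{c_J}$ has mean $\lambda$ and variance at most $\lambda$. ∎

**Efficiency Analysis.** The protocol needs $N\ge2k(J+1)$. A user sends at most $B+2$ messages, and the overhead is at most $k(J+1)(B+1)/N$.

### 5.2 wrapDICE: A DICE Protocol with Central Accuracy

The factor $L$ in Theorem 5.1 comes from the tails of the noise, where likelihood ratios are large. Noise that is observed only modulo a period has no such tails. We therefore release one coarse estimate and several finer ones, each of the latter modulo a period. Decoding goes from coarse to fine, as in phase estimation [22].

**Design of Algorithms.** Assume $0<\rho\le1$ and
$$n\ge CkL^7/(\rho\epsilon^2).\tag{4}$$
In particular, $n$ and $L>\ln n$ are large. Let $\kappa_i=2^{(5/4)^i}$, and let $S$ be least with $\kappa_{S+1}\ge L^2$. Then $1\le S=O(\ln\ln L)$ and $\kappa_{S+1}\le L^{5/2}$.

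Let $\tau=C_0/\epsilon$, and let $N$ be the least power of two that is at least $C_1kS\ln(n/k)/\rho$. Here $C_0$ and $C_1$ are large constants chosen before $C$. By (4), $\sqrt\lambda\ge\tau L^{5/2}$. So there are integers $J_i,A_i\ge0$ with
$$\tau_i:=2^{-J_i}\sqrt\lambda\in[\tau\kappa_i,2\tau\kappa_i)\quad(1\le i\le S+1),$$
$$Q_i:=2^{A_i}\in[\tau\kappa_i^{7/4},2\tau\kappa_i^{7/4})\quad(1\le i\le S).$$
They are all at most $\log_2(2\lambda)$. Set $A_{S+1}=0$.

Each bin has messages $y_0,\dots,y_S$, where $y_0$ is the true value. We write $y_{S+1}=0$. The bin also has $S+1$ *channels*, and channel $i$ has messages $e_{i,j}$ for $-A_i\le j\le J_i$. There are three kinds of bundles:

- splitters $p_i=y_{i-1}+e_{i,0}+y_i$, for $1\le i\le S+1$;
- chain bundles $c_{i,j}=e_{i,j}+2e_{i,j+1}$ for $-A_i\le j<J_i$, and $c_{i,J_i}=e_{i,J_i}$;
- wrapping bundles $f_i=e_{i,-A_i}$, for $1\le i\le S$.

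A bin has $r=O(S\ln(n/k))=O(L^2)$ bundles. We choose $C_1$ so that $N\ge3kr/\rho$.

To read channel $i$, the analyst gives weight $(-1)^j$ to $y_j$ for $j<i$, weight $(-1)^i(-2)^{-j}$ to $e_{i,j}$, and weight zero to all other messages. Only two bundles can have nonzero weight: $c_{i,J_i}$ has weight $\pm2^{-J_i}$, and $f_i$ has weight $\pm Q_i$. After subtracting the mean contribution of $c_{i,J_i}$, the analyst holds
$$T_i\in h_a+\xi_i+Q_i\mathbb Z\quad(i\le S),\qquad T_{S+1}=h_a+\xi_{S+1},$$
where $h_a$ is the bin's count and $\xi_i=\pm2^{-J_i}(K_{c_{i,J_i}}-\lambda)$.

The analyst sets $\hat T_{S+1}=T_{S+1}$. For $i=S,\dots,1$, it lets $\hat T_i$ be the point of $T_i+Q_i\mathbb Z$ nearest to $\hat T_{i+1}$. It outputs $\hat T_1$.

**Privacy Analysis.** We need two lemmas, proved in Appendices A.2 and A.3.

**Lemma 5.3.** Let $K$ have $p$ independent coordinates $\mathrm{Bin}(\nu_c,1/2)$, with $\nu_c\ge\lambda\ge32L$. Put
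$$\mu=\nu/2,\qquad\|z\|_*^2=\sum_c4z_c^2/\nu_c,\qquad\mathcal B=\{z\in\mathbb Z^p:|z_c-\mu_c|\le\sqrt{2\nu_cL}\text{ for all }c\}.$$
Let $G\in\mathbb Z^p$ have mass proportional to $\exp(-\|z-\mu\|_*^2/2)$. Then each of $K$ and $G$ leaves $\mathcal B$ with probability $O(p\delta^2)$. On $\mathcal B$, the logarithms of their masses differ by $O(pL^2/\lambda)$.

**Lemma 5.4.** In a Euclidean space, let $w\ne0$ and $\Phi(z)=\sum_{t\in\mathbb Z}e^{-\|z+tw\|^2/2}$. If $s$ is at distance $\eta$ from the line $\mathbb Rw$, then
$$|\ln\Phi(z+s)-\ln\Phi(z)|\le\eta\|z\|+\eta^2/2+\|w\|\|s\|/2.$$

**Theorem 5.5.** Under (4), wrapDICE is $(\epsilon,\delta)$-DP.

*Proof.* Telescoping gives
$$y_0=\sum_{i=1}^{S+1}(-1)^{i-1}(p_i-e_{i,0}),\qquad e_{i,0}=\sum_{j\ge0}(-2)^jc_{i,j}.$$
Let $s_i$ have entry $(-2)^j$ at $c_{i,j}$ for $j\ge0$, and zero elsewhere. Changing one input acts as a shift $s$ of the counts in two bins. In each bin it moves every splitter count by $\pm1$ and the counts of channel $i$ by $\pm s_i$.

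For $i\le S$ we also have $f_i=\sum_j(-2)^{j+A_i}c_{i,j}$. Let $w_i$ have entry $(-2)^{j+A_i}$ at $c_{i,j}$ and entry $-1$ at $f_i$. The view depends on $K$ only through its class $[K]$ modulo the integer span of these vectors. Summing absolute values of entries gives
$$\|s_i\|_2\le2^{J_i+1},\qquad\|w_i\|_2\le2^{A_i+J_i+1},\qquad\|s_i-(-2)^{-A_i}w_i\|_2\le1.\tag{5}$$

By (2), all $2r$ bundles of the two bins have $\nu_c\ge\lambda$, except with probability $\delta/2$. Condition on such a $\nu$. Discard the other bins, whose counts are independent and unshifted. Since $r=O(L^2)$ and $\lambda\ge\tau^2L^5$, Lemma 5.3 gives $K\approx_{\epsilon/4,\delta/20}G$ and $\Pr[G\notin\mathcal B]\le\delta/20$.

The mass of $[G]$ at a class $[z]$ is a product over the splitter blocks and channels of the two bins. Let $z\in\mathcal B$, so that $\|z-\mu\|_*\le\sqrt{16rL}=O(L^{3/2})$. Using (5) and $\|\cdot\|_*\le2\|\cdot\|_2/\sqrt\lambda$, we bound the change in the logarithm of each factor when $z$ becomes $z\pm s$.

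- The splitter factor is Gaussian, and its shift has norm $O(\sqrt{S/\lambda})$. The change is $O(L^2/\sqrt\lambda)$.
- The factor of channel $S+1$ is Gaussian, and its shift has norm at most $4/\tau_{S+1}\le4/(\tau L^2)$. The change is $O(1/\tau)$.
- The factor of channel $i\le S$ has the form in Lemma 5.4, with $\eta\le2/\sqrt\lambda$ and $\|w_i\|_*\|s_i\|_*\le16Q_i/\tau_i^2$. The change is $O(L^{3/2}/\sqrt\lambda+\kappa_i^{-1/4}/\tau)$.

The series $\sum_i\kappa_i^{-1/4}$ converges, so the total is $O(L^{5/2}/\sqrt\lambda+1/\tau)=O(1/\tau)$. This is at most $\epsilon/2$ when $C_0$ is large. Summing over the classes that meet $\mathcal B$, for both signs of $s$, gives the middle relation in
$$[K]\approx_{\epsilon/4,\delta/20}[G]\approx_{\epsilon/2,\delta/20}[G+s]\approx_{\epsilon/4,\delta/20}[K+s].$$
Hence $[K]\approx_{\epsilon,\delta/2}[K+s]$. Removing the conditioning completes the proof. ∎

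**Accuracy Analysis.**

**Theorem 5.6.** Under (4), wrapDICE has $\mathrm{Err}=O(1/\epsilon^2)$.

*Proof.* Let $M_i=|\xi_i|+|\xi_{i+1}|$. If $M_i<Q_i/2$ for all $i\le S$, every decoding step is correct and the error is $\xi_1$.

Otherwise let $i$ be largest with $M_i\ge Q_i/2$. Then $\hat T_{i+1}=h_a+\xi_{i+1}$, and the remaining steps move the estimate by at most $\sum_{j\le i}Q_j/2=O(Q_i)$. The squared error is thus $O(M_i^2)=O(M_i^8/Q_i^6)$.

A binomial of mean $\lambda\ge1$ has eighth central moment $O(\lambda^4)$. So $\mathbb EM_i^8=O(\tau^8\kappa_{i+1}^8)=O(\tau^8\kappa_i^{10})$. The mean squared error is at most
$$\tau_1^2+O\Big(\tau^2\sum_i\kappa_i^{10-21/2}\Big)=O(\tau^2).\qquad∎$$

**Efficiency Analysis.** A user sends at most four messages, and the overhead is at most $3kr/N\le\rho$. The number of coins is at most
$$\log_2(k/\rho)+\log_2\ln(n/k)+\log_2\ln\ln L+O(1).$$

### 5.3 Analysis for a Fixed Die

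A chain gives each bin a whole number of faces, which wastes some faces of a small die. To share them evenly, we replace the chain by multiplication by an algebraic unit. This protocol uses every face and encodes the true value with several messages.

We use Dirichlet's unit theorem [23, Chapter I, §7]. In a totally real number field of degree $r$, let $\beta_1,\dots,\beta_r$ denote the conjugates of a unit $\beta$. Then the vectors $(\ln|\beta_i|)_i$ form a full-rank lattice in the hyperplane of vectors with sum zero. Such fields exist for every $r$, as subfields of $\mathbb Q(\cos(2\pi/p))$ for primes $p\equiv1\pmod{2r}$.

**Theorem 5.7.** For every $N\ge k$ there is a constant $C_N$ with the following property. If $C_NL/\epsilon^2\le\sigma^2\le n$, some $(\epsilon,\delta)$-DP protocol with $N$ faces has $\mathrm{Err}\le\sigma^2$ and
$$m=O_N\Big((n/\sigma^2)^{\frac{k-1}{2(N-1)}}\Big).$$

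*Proof.* Constants in this proof may depend on $N$. Put $r=N-1$, $d=k-1$, $g=\sqrt{C'n/\sigma^2}$ and $t=g^{d/r}$, where $C'$ is large.

Fix a totally real field of degree $r$. It has a unit $\beta$ with $|\beta_i|=\Theta(t^{-(r-d)/d})$ for $i\le d$ and $|\beta_i|=\Theta(t)$ for $i>d$. In a fixed integral basis, multiplication by $\beta$ is a matrix $U\in GL_r(\mathbb Z)$. It equals $P^{-1}\mathrm{diag}(\beta_i)P$ for a fixed real matrix $P$, so its entries are $O(t)$.

Let $\mathbf e_1,\dots,\mathbf e_r$ be the standard basis. For $x\le d$, let $s_x$ be an integer vector nearest to $tP^{-1}\mathbf e_x$, and let $s_k=0$. Define the integer matrix $M=U^{-1}[s_1\cdots s_d]$. The top $d$ rows of $PM$ form the matrix $\mathrm{diag}(1/\beta_i)_{i\le d}\,(tI+O(1))$, and its other entries are $O(1)$. Hence all $d$ singular values of $M$ are $\Theta(g)$.

On input $x$ and roll $j\in[N]$, the user sends
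$$o+s_x+U(\mathbf e_1+\dots+\mathbf e_{j-1}),$$
where the fixed integer vector $o$, of size $O(t)$, makes all entries nonnegative. Thus $m=O(t)$.

The analyst computes $U^{-1}(V-no)=M(h_1,\dots,h_d)^\top+\Xi$, where $\Xi$ is a sum of $n$ i.i.d. vectors in $\{0,1\}^r$. It subtracts $\mathbb E\Xi$, applies the pseudoinverse of $M$, and sets $\hat h_k=n-\sum_{x<k}\hat h_x$. This gives $\mathrm{Err}=O(n/g^2)$, which is at most $\sigma^2$ for large $C'$.

For privacy, generate each roll as a uniform label $c\in[N]$ plus a fair bit, modulo $N$. Condition on all labels, and on the bits of the users labelled $N$. Up to a constant vector, $\Xi$ then has independent coordinates $\mathrm{Bin}(\nu_c,1/2)$, where $\nu_c$ counts label $c$. Except with probability $\delta/2$, all $\nu_c\ge n/(2N)$. Changing one input shifts each coordinate by an integer of size $O(g)$. For large $C_N$, Lemma 2.2 applies to each coordinate with parameters $(\epsilon/r,\delta/(2r))$. ∎

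## 6 Lower Bounds and Optimality

### 6.1 Setup

In this section the randomizer and the analyst are arbitrary. We use only one property of the die: every possible output of $R(x)$ has probability at least $1/N$. The lower bounds hold for every finite $\epsilon$ and every $0\le\delta<1/n$. They are trivial for $N>n$, so we assume $N\le n$.

We first show that privacy confines the view to $N-1$ dimensions. We then show that small outputs carry little information in each dimension.

**Lemma 6.1.** In an $(\epsilon,\delta)$-DP protocol, every possible output $v$ of every $R(x)$ has the form $\sum_uz_uu$. Here $u$ ranges over the possible outputs of $R(1)$, and the $z_u$ are integers with $\sum z_u=1$ and $\sum|z_u|\le2n$.

*Proof.* Let $\mathcal O$ be the support of the view on $(1,\dots,1)$. On $(1,\dots,1,x)$, the view leaves $\mathcal O$ with probability at most $\delta<1/N$. So in some execution the last user outputs $v$ and the view lies in $\mathcal O$. Thus $v$ plus $n-1$ outputs of $R(1)$ equals a sum of $n$ outputs of $R(1)$. ∎

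**Lemma 6.2.** Let $\mathcal A=\{u_1,\dots,u_a\}$ be a set of possible outputs of $R(1)$, of affine dimension $r$. Put $d_c=u_{c+1}-u_c$, with indices modulo $a$. Suppose that for every $x$, with probability at least $\theta>0$, $R(x)$ has size at most $s$ and lies in the affine hull of $\mathcal A$. Then
$$\mathrm{Err}+1\ge\frac{\theta n}{300k}\,\Delta^{-1/(k-1)},\qquad\Delta=5^r\det\Big(I+\sum_c(\Pi d_c)(\Pi d_c)^\top+\Gamma\Big),$$
for some projection $\Pi$ onto $r$ coordinates and some positive semidefinite $\Gamma$ with $\operatorname{tr}\Gamma\le4\theta Ns^2$.

*Proof.* *Inputs.* Form $k-1$ groups of $\ell=\lfloor n/(2k)\rfloor$ *free* users. Each user in group $j$ independently holds $j$ or $j+1$, with equal probability. The other $n_0\ge n/2$ users hold $1$. Put $\lambda_0=n_0/N\ge1/2$.

*Side information.* Using auxiliary randomness, declare each free user *hidden* with probability exactly $\theta$ given its input. Do so only when its output has size at most $s$ and lies in the affine hull of $\mathcal A$.

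For each remaining user and each $c$, select an event of probability exactly $1/N$ on which the user outputs $u_c$. On that event, label the user $c$ or $c-1$, with equal probability.

Let $Z$ reveal who is hidden, all labels, and the inputs and outputs of everyone who is neither hidden nor labelled. Given $Z$, the users are still independent. Hidden users have uniform inputs in their pairs, and a user labelled $c$ outputs $u_c$ or $u_{c+1}$ uniformly.

*Accuracy requires information.* Given $Z$, the histogram $h$ is in bijection with the $k-1$ numbers of hidden users in group $j$ who hold $j$. By (E2),
$$H(h\mid Z)\ge\tfrac{k-1}2\ln\big(\theta n/(2k)\big).$$
Rounding $\hat h_j$ to an integer at most doubles its error. Apply (E1) to each of the first $k-1$ rounded errors and use concavity. This gives
$$H(h\mid V,Z)\le\tfrac{k-1}2\ln\big(2\pi e(8\,\mathrm{Err}+1/12)\big).$$
Subtracting the two bounds yields
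$$\mathrm{Err}+1\ge\frac{\theta n}{300k}\exp\Big(-\frac{2I(h;V\mid Z)}{k-1}\Big).\tag{6}$$

*The view carries little information.* Given $Z$, the view is a known vector plus $Y=W+\sum_cK_cd_c$. Here $W$ is the total output of the hidden users. The $K_c\sim\mathrm{Bin}(\nu_c,1/2)$ are independent of each other and of $(W,h)$, and $\nu_c\sim\mathrm{Bin}(n_0,1/N)$ counts label $c$. Therefore
$$I(h;V\mid Z)\le H(Y\mid Z)-H\Big(\sum_cK_cd_c\,\Big|\,Z\Big).$$
Choose $r$ linearly independent vectors $d_c$ and condition on the other counts. The sum then determines the $r$ chosen counts. By (E2), the subtracted entropy is at least $\frac r2\ln\lambda_0$.

The vector $Y$ lies in a translate of $\mathrm{span}(d_c)$ determined by $Z$. Choose $\Pi$ injective on this span, so that $H(Y\mid Z)=H(\Pi Y\mid Z)$. On average at most $\theta n/2\le\theta\lambda_0N$ users are hidden, and each contributes a covariance of trace at most $s^2$. Hence
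$$\mathbb E\,\mathrm{Cov}(\Pi Y\mid Z)=\frac{\lambda_0}4\Big(\sum_c(\Pi d_c)(\Pi d_c)^\top+\Gamma\Big),\qquad\operatorname{tr}\Gamma\le4\theta Ns^2.$$
Now use (E1), concavity of $\ln\det$, and the inequalities $1/12\le\lambda_0/4$ and $\pi e/2<5$. They give $H(Y\mid Z)\le\frac r2\ln\lambda_0+\frac12\ln\Delta$. So $I(h;V\mid Z)\le\frac12\ln\Delta$, and (6) finishes the proof. ∎

### 6.2 Bounds for Arbitrary Protocols

**Theorem 6.3.** Every $(\epsilon,\delta)$-DP protocol with $N$ faces and at most $m$ messages per user satisfies
$$\mathrm{Err}+1\ge\frac n{300k}\big(9\min\{m,n^2\}\big)^{-\frac{2(N-1)}{k-1}}.$$

*Proof.* By Lemma 6.1, we may apply Lemma 6.2 with all outputs of $R(1)$, $\theta=1$ and $s=m$. We have $r\le N-1$ and $\|d_c\|_2^2\le2m^2$, so the matrix in $\Delta$ has trace at most $7Nm^2$. If $r=0$, then $\Delta=1$. Otherwise the AM–GM inequality gives
$$\Delta\le(35Nm^2/r)^r\le(70m^2)^{N-1},$$
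because the middle expression increases with $r$ on $[1,N-1]$.

Lemma 6.1 also writes $V$ as a combination of at most $N$ fixed vectors, with integer coefficients that sum to $n$ and have absolute value at most $2n^2$. So $H(V)\le(N-1)\ln(9n^2)$, and (6) gives the other bound. ∎

**Theorem 6.4.** There are absolute constants $c_2,C_2>0$ such that every $(\epsilon,\delta)$-DP protocol with $N$ faces and overhead $\rho\ge0$ satisfies
$$\mathrm{Err}+1\ge\frac{c_2\,n}{N+k}\,(1+\rho)^{-C_2N/k}.$$

*Proof.* For positive semidefinite $X$ and $Y$ we have $\det(I+X+Y)\le\det(I+X)\det(I+Y)$. Together with AM–GM and $r\le a$, this gives
$$\ln\Delta\le2\sum_c\ln(1+|d_c|)+a\ln\big(5+20\theta Ns^2/a\big).\tag{7}$$
Also $\sum_c|d_c|\le2\sum_c|u_c|$, and the distinct outputs of $R(1)$ have total size at most $N(1+\rho)$.

*Case 1: $\rho>1/2$ or $N<k$.* Let $\mathcal A$ contain all outputs of $R(1)$. By Lemma 6.1 and Markov's inequality, we may take $\theta=1/2$ and $s=2(1+\rho)$. Since $a\le N$, (7) and concavity give
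$$\ln\Delta=O(N\ln(2+\rho))=O(k+N\ln(1+\rho)).$$
Lemma 6.2 yields the claim.

*Case 2: $\rho\le1/2$ and $N\ge k$.* We first reduce the dimension to $O(k+\rho N)$. Call an output of some $R(x)$ *short* if it has size at most one, and *long* otherwise. Each $R(x)$ is short with probability at least $1/2$. By Lemma 6.1, every message in use occurs in an output of $R(1)$. So there are at most $1+3N/2\le2N$ short outputs.

Put $\theta=k/(2N)$. Consider the following linear program, with one variable $z_v\in[0,1]$ for each short output $v$:
$$\text{minimize }\sum_vz_v\quad\text{subject to}\quad\sum_vz_v\Pr[R(x)=v]\ge\theta\ \text{ for all }x\in[k].$$
The point $z\equiv k/N$ is feasible and has value at most $2k$. An optimal vertex has at most $k$ fractional coordinates. Its support $\mathcal S$ therefore has at most $3k$ elements, and $\Pr[R(x)\in\mathcal S]\ge\theta$ for every $x$.

The distinct long outputs of $R(1)$ have total size at most $2\rho N$. Let $\mathcal Y$ be the set of messages that occur in them or in $\mathcal S$, so that $|\mathcal Y|\le3k+2\rho N$. Let $\mathcal A$ consist of the outputs of $R(1)$ supported in $\mathcal Y$. Then both $a$ and $\sum_c|u_c|$ are $O(k+\rho N)$.

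Every other output of $R(1)$ is a single message outside $\mathcal Y$, and this message occurs in no other output of $R(1)$. Such an output has coefficient zero when Lemma 6.1 is applied to a member of $\mathcal S$. So $\mathcal S$ lies in the affine hull of $\mathcal A$.

With $s=1$, (7) gives
$$\ln\Delta\le4\sum_c|u_c|+a\ln5+4\theta N=O(k+\rho N).$$
Lemma 6.2 now gives $\mathrm{Err}+1\ge\frac n{600N}e^{-O(1+\rho N/k)}$. The claim follows because $\rho\le2\ln(1+\rho)$. ∎

### 6.3 Comparison with the Proposed Protocols

**Theorem 6.5.** Let $0<\epsilon\le1$, $0<\delta<1/n$, $CL/\epsilon^2\le\sigma^2\le n/(Ck)$ and $0\le\rho\le D$. Put
$$F=\frac{\ln(1+\rho D)}{\ln(1+\rho)},$$
with $F=D$ at $\rho=0$. The least number of coins of an $(\epsilon,\delta)$-DP protocol with overhead at most $\rho$ and $\mathrm{Err}\le\sigma^2$ is $\log_2(kF)\pm O(1)$. The lower bound holds for all $1\le\sigma^2\le n/(Ck)$.

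*Proof.* We have $D\ge C$ and $1\le F\le D$.

*Lower bound.* Put $y=N/k$. Theorem 6.4 gives $(1+y)(1+\rho)^{C_2y}\ge c_2D/2$. Suppose that $y\le\eta F$, where $\eta=\min\{1/(4C_2),c_2/8\}$. Then
$$(1+\eta F)(1+\rho D)^{1/4}\ge c_2D/2.$$
If $\rho\ge1$, the left side is $O(\sqrt D\ln D)$. If $\rho\le1$, the inequality $\ln(1+x)\le x/\sqrt{1+x}$ gives $F\le2D/\sqrt{1+\rho D}$. The left side is then at most $(1+D)^{1/4}+c_2D/4$. Both cases are contradictory for large $D$, so $N>\eta kF$.

*Upper bound for $\rho<1/D$.* Here $F\ge D\ln2$. Let $N$ be the least power of two that is at least $8kD$, and run GRR with $\gamma=k/N$. Condition (1) holds. Each user's output has total variance at most $2\gamma$, so the unbiased estimator has
$$\mathrm{Err}\le\frac{2\gamma n}{k(1-\gamma)^2}\le\frac{8n}N\le\sigma^2.$$

*Upper bound for $\rho\ge1/D$.* Put $B=\max\{2,\lceil\rho\rceil\}$ and $J_0=\lceil\log_B(1+\rho D)\rceil$. Let $N$ be the least power of two that is at least $2k(J_0+1)(B+1)/\rho$. For $\rho\le1$ we have $N=O(k\ln(1+\rho D)/\rho)$. For $\rho>1$ we have $J_0+1\le4F$ and $(B+1)/\rho\le3$. In both cases $N=O(kF)$. Any chain with $J\le J_0$ fits on this die with overhead at most $\rho$.

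Let $q=\sqrt\lambda/\sigma$. Then $q^2=kD/N$ is $\Omega(1)$ and is at most $\rho D\le B^{J_0}$. If $q\le1$, take $J=0$. Otherwise take $J=\lceil\log_Bq\rceil\le J_0$, with $B_1=\dots=B_{J-1}=B$ and $B_J=\lceil q/B^{J-1}\rceil$, so that $q\le g\le2q$. In both cases $\Omega(\sigma^2)\le\lambda/g^2\le\sigma^2$, and Theorems 5.1 and 5.2 apply. ∎

For constant $\epsilon$ and $\rho$, the lower bound also shows that wrapDICE uses at most $\log_2\ln\ln L+O(1)$ more coins than necessary. Combining Theorems 5.7 and 6.3 gives the exact exponent for a fixed die.

**Corollary 6.6.** Fix $N\ge k$, and let $0<\epsilon\le1$, $0<\delta<1/n$ and $C_NL/\epsilon^2\le\sigma^2\le n$. The least $m$ for which an $(\epsilon,\delta)$-DP protocol with $N$ faces has $\mathrm{Err}\le\sigma^2$ is
$$\Theta_N\Big((n/\sigma^2)^{\frac{k-1}{2(N-1)}}\Big).$$

Thus the constant $C$ in the last claim of the abstract depends on $b$. Finally, a positive $\delta$ is essential.

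**Proposition 6.7.** Every $(\epsilon,0)$-DP protocol with $N$ faces satisfies $\mathrm{Err}+1\ge n/(300kN)$, regardless of communication.

*Proof.* Under pure privacy, the view has the same support on all datasets. On $(x,\dots,x)$, the convex hull of this support is $n$ times the convex hull of the outputs of $R(x)$. These hulls therefore agree for all $x$, and any vertex $v$ is an output of every $R(x)$. Apply Lemma 6.2 with $\mathcal A=\{v\}$, $s=|v|$ and $\theta=1/N$. Here $r=0$ and $\Delta=1$. ∎

## 7 Related Works

**Randomness in Differential Privacy.** Dwork et al. [11] generate noise from distributed fair coins. Balcer and Vadhan [16] give central histogram algorithms with strict bounds on running time. Canonne, Su and Vadhan [17] study the number of random bits that a central mechanism needs for counting queries. To our knowledge, the tradeoff between coins and messages in the shuffle model has not been studied before.

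**Lower Bounds in the Shuffle Model.** Known bounds concern single-message protocols [4, 5, 18, 24], the communication needed for pure privacy [19], and the number of messages needed for secure or vector summation [20, 21]. They do not restrict the users' randomness. Our use of extreme views in Proposition 6.7 is in the spirit of [8, 19]. Ghazi et al. [5] show that adding one nonnegative infinitely divisible noise to a count must lose the factor $\ln(1/\delta)$. They avoid the loss with negative binomial noise, whereas wrapDICE avoids it with modular channels and a nonlinear estimator.

## 8 Conclusions

For one-round protocols with a common randomizer, and in the range of Theorem 6.5, we determined the worst-case number of coins needed for a private histogram up to an additive constant. DUMP is optimal at its own overhead. Allowing any constant overhead replaces its $\log_2D$ term by $\log_2\ln D$, and no protocol does better. With enough users, central accuracy costs at most $\log_2\ln\ln\ln(1/\delta)+O(1)$ further coins at constant $\epsilon$ and $\rho$. We do not know whether this last term is necessary.

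## A Proofs

### A.1 Proof of Lemma 2.2

Assume $s\ne0$, and put $T=\sqrt{\nu\ln(2/\delta')/2}$. By Hoeffding's inequality, $|K-\nu/2|\le T$ except with probability $\delta'$. The hypothesis implies that $u:=T+|s|$ is at most $\nu/4$.

Adjacent binomial masses have ratio $(\nu-z)/(z+1)$. Within distance $u$ of $\nu/2$, the logarithm of this ratio has absolute value at most
$$\ln\frac{1+2u/\nu}{1-2u/\nu}\le\frac{8u}\nu.$$
So for $|z-\nu/2|\le T$, the logarithms of the masses at $z$ and $z\pm s$ differ by at most
$$8|s|(T+|s|)/\nu\le\big(8/\sqrt{200}+8/100\big)\epsilon'<\epsilon'.$$
Summing over $z$, for both signs of $s$, gives the two required inequalities. ∎

### A.2 Proof of Lemma 5.3

Consider one coordinate, and write $z=\nu/2+u$. For $|u|\le\nu/4$, Stirling's formula gives
$$\binom\nu z2^{-\nu}=\sqrt{\frac2{\pi\nu}}\exp\Big(-\frac{2u^2}\nu+O\Big(\frac1\nu+\frac{u^4}{\nu^3}\Big)\Big).$$
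By Poisson summation, $\sum_{z\in\mathbb Z}\sqrt{2/(\pi\nu)}\,e^{-2u^2/\nu}=1+O(e^{-\nu})$. On $\mathcal B$ we have $|u|\le\sqrt{2\nu L}\le\nu/4$. So the logarithms of the two masses differ by $O(L^2/\lambda)$ in each coordinate.

By Hoeffding's inequality, the binomial has $|u|>\sqrt{2\nu L}$ with probability at most $2\delta^4$. In the same range $e^{-2u^2/\nu}\le\delta^2e^{-u^2/\nu}$, so the discrete Gaussian gives this range probability $O(\delta^2)$. Summing over the $p$ coordinates proves both claims. ∎

### A.3 Proof of Lemma 5.4

Write $z=z_\perp+\alpha w$ with $z_\perp\perp w$. Then
$$\Phi(z)=e^{-\|z_\perp\|^2/2}\,\vartheta(\alpha),\qquad\vartheta(\alpha)=\sum_{t\in\mathbb Z}e^{-\|w\|^2(\alpha+t)^2/2}.$$
Adding $s$ moves $z_\perp$ by a vector of norm $\eta$. So the logarithm of the first factor changes by at most $\eta\|z\|+\eta^2/2$.

Let $\mathbb E_\alpha$ denote the average over $t$ with weights proportional to the terms of $\vartheta(\alpha)$. Then $(\ln\vartheta)'(\alpha)=-\|w\|^2(\alpha+\mathbb E_\alpha t)$. The function $-\mathbb E_\alpha t$ is increasing, since its derivative is $\|w\|^2\mathrm{Var}_\alpha(t)$. By symmetry it equals $\alpha$ whenever $2\alpha\in\mathbb Z$. Hence $|\alpha+\mathbb E_\alpha t|\le1/2$ for all $\alpha$.

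Adding $s$ moves $\alpha$ by at most $\|s\|/\|w\|$, so $\ln\vartheta$ changes by at most $\|w\|\|s\|/2$. ∎
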